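\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\let\VEC\mathbf

\begin{document}

\title{Adequacy of Duration-Differentiated Services\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flexible loads can absorb some of the variability of renewable generation.
We consider loads that each need 1 kW in a prescribed number of slots of a
common window, an integer-valued supply, and supplemental power sold at a
constant price. Nayyar, Negrete-Pincetic, Poolla and Varaiya showed that a
supply is adequate exactly when a majorization condition holds, that Least
Laxity First allocation then serves every load, and that a shortfall can be
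covered at run time as cheaply as with full foresight. The first statement
is a form of the Gale--Ryser theorem. We obtain all three, with the formula
for the optimal cost, from one induction on the number of slots. The
inductive step has two cases, and each is a one-line identity. The proof is
self-contained and uses no transfers, exchange arguments or network flows.
\end{abstract}

\section{Introduction}

Wind and solar power cannot be dispatched, but many loads can wait. A parked
electric vehicle needs a certain number of hours of charging, and it does not
matter which hours these are. Nayyar, Negrete-Pincetic, Poolla and Varaiya
\cite{NNPV} call such loads \emph{duration-differentiated}. A supplier who has
contracted to serve them must decide whether its supply is enough, which loads
to switch on, and how much power to buy if the supply falls short.

The central result of \cite{NNPV} is the adequacy theorem, which settles the
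first question and on which the rest of that paper depends. Two companion
theorems settle the other questions. This paper gives one short argument for
all three.

\subsection{Prior Work}

\subsection*{Combinatorial approaches}

An allocation is a $(0,1)$-matrix with constrained row and column sums. The
adequacy theorem is therefore a form of the theorem of Gale \cite{Gale} and
Ryser \cite{Ryser}, as noted for example in \cite{MCKQ}. Gale's proof uses
network flows, and Ryser's is an induction on sorted columns. The rule of
filling a column from the rows with the largest remaining sums is classical
\cite{Gale,Ryser,FF}; in the present setting it is Least Laxity First.

The simplest earlier proof that we know is Krause's \cite{Krause}. It starts
from the left-justified matrix with the correct row sums and repeatedly moves
a $1$ between two suitably chosen columns. One checks that a move is
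available, that majorization survives it, and that the distance to the target
column sums decreases. This gives existence when the totals are equal. The
construction needs all column sums in advance, so it does not give the
run-time statements.

\subsection*{Scheduling approaches}

In \cite{NNPV}, adequacy is proved by Robin Hood transfers, much as in
Krause's proof, and surplus supply is absorbed by fictitious loads. One
exchange argument then justifies Least Laxity First, a second justifies the
purchases, and a further argument evaluates their cost. Rate-constrained loads
and a continuum of loads are treated in \cite{Rate,Cont}.

The work closest in method to ours concerns the discharge of energy stores,
in continuous time and with divisible power. Evans, Tindemans and Angeli
\cite{ETA} show that a greedy policy minimizes unserved energy and that the
minimum is the largest gap between two transforms. Zachary \emph{et al.}
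\cite{ZTECA} prove such a formula by following a transform of the residual
state along the greedy trajectory. We use the same general idea of following
a family of tail sums. Postponing a purchase until a deadline forces it is
also a familiar idea; see, e.g., \cite{JTZ}.

\subsection{Main Contributions}

The theorems below are those of \cite{NNPV}, under the same assumptions. Our
contribution is the proof.

We write the adequacy condition as one inequality for each \emph{set} of
slots, and call the largest violation the \emph{gap}. The supplier serves the
longest residual demands first and buys only for loads that have no laxity
left. We show that the purchase in the first slot, plus the gap of the problem
that remains, is at most the original gap. Indeed, take a set $S$ of later
slots. Either every unit of the first slot goes to a load that needs more than
$|S|$ slots, or every such load is served and nothing is bought. In the first
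case the original inequality for $S$ is the one required. In the second it is
the original inequality for $S\cup\{1\}$.

This observation, Lemma~\ref{lem:main}, replaces the transfers, the fictitious
loads, both exchange arguments and the cost computation. In contrast to
Krause's proof, it needs no initial matrix, no choice of a pair of columns and
no measure of progress, and no entry of the allocation is ever revised.

Section~\ref{sec:problem} sets out the model, Section~\ref{sec:adequacy}
states the three theorems, and Section~\ref{sec:supplier} applies them to the
day-ahead decision. The proofs are in the Appendix. We do not revisit the
market analysis of \cite{NNPV}.

\subsection*{Notation}

Vectors are set in bold, and $\VEC x^{\downarrow}$ is $\VEC x$ sorted from
largest to smallest. We write $x^+=\max(x,0)$ and $[T]=\{1,\ldots,T\}$. Empty
sums are zero.

\section{Problem Statement}\label{sec:problem}

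There are $T$ slots and $N$ loads. Load $i$ must receive 1 kW in exactly
$h_i\in\{0,\ldots,T\}$ of the slots. The \emph{demand profile} is
$\VEC h=(h_1,\ldots,h_N)$, and the \emph{demand-duration vector} $\VEC d$ has
entries $d_t=|\{i:h_i\ge t\}|$, $t\in[T]$. The \emph{supply profile}
$\VEC p=(p_1,\ldots,p_T)$ consists of non-negative integers, in any order.
Supplemental power $a_t\ge0$ can be bought in slot $t$ at a price $c\ge0$ that
does not depend on $t$.

With \emph{oracle information}, the supplier knows $\VEC p$ from the outset.
With \emph{run-time information}, it knows only $\VEC h$ and $p_1,\ldots,p_t$
when it acts in slot $t$.

\begin{problem}
Determine when $\VEC p$ alone can serve the loads. For each kind of
information, find purchases and allocations that serve all loads at the least
cost $c\sum_t a_t$.
\end{problem}

\section{Adequacy Results}\label{sec:adequacy}

\subsection{Adequacy conditions}

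\begin{definition}[Adequacy]
The supply $\VEC p$ is \emph{adequate} for $\VEC h$ if some
$A\in\{0,1\}^{N\times T}$ has $\sum_t A(i,t)=h_i$ for all $i$ and
$\sum_i A(i,t)\le p_t$ for all $t$. It is \emph{exactly adequate} if $A$ can
be chosen with $\sum_i A(i,t)=p_t$ for all $t$.
\end{definition}

We keep the orientation of the majorization symbols used in \cite{NNPV}.

\begin{definition}[Majorization]
For non-negative real vectors of a common length $n$, write
$\VEC x\prec^w\VEC y$ if
$\sum_{s=t}^n x^{\downarrow}_s\le\sum_{s=t}^n y^{\downarrow}_s$ for all
$t\in[n]$. Write $\VEC x\prec\VEC y$ if, in addition, the two vectors have the
same sum.
\end{definition}

\begin{theorem}[\sc Adequacy]\label{thm:adequacy}
For $\VEC h$ and $\VEC p$ as in Section~\ref{sec:problem}:
\begin{enumerate}
\item[(a)] $\VEC p$ is exactly adequate if and only if $\VEC d\prec\VEC p$;
\item[(b)] $\VEC p$ is adequate if and only if $\VEC d\prec^w\VEC p$.
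\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adequacy}.
\end{proof}

\subsection{Least Laxity Allocation}

At the start of slot $t$, the \emph{residual demand} of load $i$ is
$h_i-\sum_{s<t}A(i,s)$. Its \emph{laxity} is $T-t+1$ minus its residual
demand. Thus smaller laxity means larger residual demand.

\begin{definition}[LLF Allocation]
In each slot, \emph{Least Laxity First} (LLF) gives one unit each to the
unfinished loads, in non-increasing order of residual demand, until it runs
out of power or of unfinished loads. Ties are broken arbitrarily.
\end{definition}

That finished loads are skipped is implicit in \cite{NNPV} and explicit in
\cite{Rate}.

\begin{theorem}\label{thm:llf}
If $\VEC p$ is adequate for $\VEC h$, then LLF serves every load in full.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:adequacy}.
\end{proof}

\subsection{Supplemental Power Purchases}

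\begin{definition}[Zero-Laxity Strategy]
Call a load \emph{urgent} if its laxity is zero, and let $z_t$ be the number
of urgent loads at the start of slot $t$. The \emph{zero-laxity strategy} buys
$a_t=(z_t-p_t)^+$ and allocates the $p_t+a_t$ available units by LLF.
\end{definition}

This strategy needs only run-time information.

\begin{theorem}\label{thm:purchase}
For $\VEC h$, $\VEC p$ and $c$ as in Section~\ref{sec:problem}:
\begin{enumerate}
\item[(a)] The zero-laxity strategy serves every load, and it is optimal under
both oracle and run-time information.
\item[(b)] Its cost is
$c\,\max_{t\in[T]}\big(\sum_{s\ge t}(d_s-p_s^{\downarrow})\big)^+$. No real
vector $\VEC b\ge0$ with $\VEC d\prec^w\VEC p+\VEC b$ costs less.
\item[(c)] Its purchase $a_t$ is the least $b\ge0$ such that
\begin{equation}\label{eq:test}
(d_{T-t+1},\ldots,d_T)\prec^w(p_1+a_1,\ldots,p_{t-1}+a_{t-1},\,p_t+b).
\end{equation}
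\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:purchase}.
\end{proof}

The strategy in \cite[Theorem 3]{NNPV} is defined by the minimization in
part (c). So the two strategies coincide, and that minimization amounts to
counting urgent loads.

\begin{example}
Take $\VEC h=(6,3,2,2,1)$ and the inadequate supply $\VEC p=(2,5,3,2,2,0)$
from \cite{NNPV}. After slots $1,\ldots,5$ the sorted residual demands are
\[
(5,2,2,2,1),\quad(4,1,1,1,0),\quad(3,1,0,0,0),\quad(2,0,0,0,0),\quad
(1,0,0,0,0).
\]
The only purchase is one unit in slot $6$. The maximum in part (b) is $1$,
attained at $t=6$.
\end{example}

\section{The supplier's optimization problem}\label{sec:supplier}

Suppose that $\VEC p=\VEC R+\VEC y$, where $\VEC R$ is random renewable
generation and $\VEC y$ is bought a day ahead, both with non-negative integer
entries. Let $c^{da}\ge0$ and $c^{rt}\ge0$ be the day-ahead and real-time
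prices. Theorem~\ref{thm:purchase} applies to each realization of $\VEC R$.
Hence, for a given $\VEC y$, the least expected cost of serving all loads is
\[
J(\VEC y)=c^{da}\sum_t y_t+c^{rt}\,\mathbb E\Big[\max_{t\in[T]}
\Big(\sum_{s\ge t}\big(d_s-(\VEC R+\VEC y)^{\downarrow}_s\big)\Big)^+\Big].
\]
By \eqref{eq:gap} and \eqref{eq:closed} below, the quantity in brackets is a
maximum of affine functions of $\VEC y$. So $J$ is convex on the real vectors
$\VEC y\ge0$, which recovers \cite[Theorem 4]{NNPV}.

\section{Conclusions and Future Work}

The adequacy condition, the correctness of LLF and the optimality of run-time
purchases all follow from one inequality about the first slot. The argument
uses the common window, through which laxity and residual demand give the same
ordering. The constant price cannot be dropped: with one load of duration $1$,
two slots and no free supply, waiting is a mistake if the price rises. It would
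be interesting to know whether the conditions of \cite{MCKQ} for loads with
different windows have a comparably short proof.

\appendix

\subsection{Preliminary Results on the Gap}

For a set $S$ of slots, define
\begin{equation}\label{eq:gap}
D(k)=\sum_i(h_i-k)^+,\qquad
G(S)=D(|S|)-\sum_{t\notin S}p_t,\qquad
\Delta(\VEC h,\VEC p)=\max_{S\subseteq[T]}G(S).
\end{equation}
We call $\Delta$ the \emph{gap}. The first lemma is the usual counting, and it
allows any non-negative real $\VEC p$.

\begin{lemma}\label{lem:count}
We have
\begin{equation}\label{eq:closed}
\Delta(\VEC h,\VEC p)=\max_{t\in[T]}
\Big(\sum_{s\ge t}(d_s-p^{\downarrow}_s)\Big)^+ .
\end{equation}
Thus $\Delta(\VEC h,\VEC p)=0$ if and only if $\VEC d\prec^w\VEC p$. If
$\VEC p$ is adequate, then $\Delta(\VEC h,\VEC p)=0$.
\end{lemma}
\begin{proof}
Load $i$ is counted in $(h_i-k)^+$ of the numbers $d_{k+1},\ldots,d_T$, so
$D(k)=\sum_{s>k}d_s$. The largest value of $G(S)$ with $|S|=k$ is therefore
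$\sum_{s>k}(d_s-p_s^{\downarrow})$, which is $0$ for $k=T$. This gives
\eqref{eq:closed}. A load that is served in full draws at most $|S|$ units
inside $S$, and hence at least $(h_i-|S|)^+$ units outside $S$. Summing over
$i$ shows that $G(S)\le0$ when $\VEC p$ is adequate.
\end{proof}

\begin{lemma}\label{lem:main}
For $\VEC h$ and $\VEC p$ as in Section~\ref{sec:problem}, the zero-laxity
strategy serves every load and buys at most $\Delta(\VEC h,\VEC p)$ units in
total.
\end{lemma}
\begin{proof}
We use induction on $T$. For $T=0$ there is no demand, no purchase and no gap.
Let $T\ge1$, let $\VEC h'$ be the residual demands after slot $1$, and let
$\VEC p'=(p_2,\ldots,p_T)$. The urgent loads, those with $h_i=T$, come first
and are all served, so $0\le h_i'\le T-1$. From slot $2$ on, the strategy is
the zero-laxity strategy for $(\VEC h',\VEC p')$. It therefore suffices to show
that
\begin{equation}\label{eq:step}
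a_1+\Delta(\VEC h',\VEC p')\le\Delta(\VEC h,\VEC p).
\end{equation}
Let $D'$ and $G'$ be defined by \eqref{eq:gap} for $(\VEC h',\VEC p')$, on the
slots $2,\ldots,T$. Fix $S\subseteq\{2,\ldots,T\}$ and put $k=|S|<T$. Call load
$i$ \emph{long} if $h_i>k$. Serving a load lowers $(h_i-k)^+$ by one if the
load is long, and leaves it at zero otherwise.

\emph{Case 1: all $p_1+a_1$ units of slot $1$ go to long loads.} Then
$D'(k)=D(k)-p_1-a_1$, so
\[
a_1+G'(S)=G(S).
\]

\emph{Case 2: some unit is unused or goes to a load that is not long.} LLF
takes the long loads first, so all of them are served and $D'(k)=D(k+1)$. Also
$a_1=0$, because after a purchase every unit goes to an urgent load, and urgent
loads are long. So
\[
a_1+G'(S)=G(S\cup\{1\}).
\]

In both cases $a_1+G'(S)\le\Delta(\VEC h,\VEC p)$. Maximizing over $S$ gives
\eqref{eq:step}.
\end{proof}

\begin{remark}
For the Gale--Ryser theorem alone, purchases and urgent loads can be left out.
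Run plain LLF and read the two cases with $a_1=0$; they then do not use the
bound $h_i\le T$. They show that the maximum in \eqref{eq:gap} never increases
from one slot to the next. When no slot remains, this maximum is the total
residual demand. So if the gap starts at zero, every load is served.
\end{remark}

\subsection{Proofs of Theorems \ref{thm:adequacy} and \ref{thm:llf}}
\label{app:adequacy}

If $\VEC p$ is adequate, then $\VEC d\prec^w\VEC p$ by Lemma~\ref{lem:count}.
If $\VEC d\prec^w\VEC p$, the gap is zero, so by Lemma~\ref{lem:main} the
zero-laxity strategy serves every load and buys nothing. It is then plain LLF
on $\VEC p$, and in particular $\VEC p$ is adequate. This proves
Theorem~\ref{thm:adequacy}(b) and Theorem~\ref{thm:llf}.

An allocation that serves every load uses $\sum_i h_i=\sum_t d_t$ units. It
exhausts every slot if and only if $\sum_t d_t=\sum_t p_t$. This proves
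Theorem~\ref{thm:adequacy}(a).\hfill$\square$

\subsection{Proof of Theorem \ref{thm:purchase}}\label{app:purchase}

\emph{Parts (a) and (b).} Let $\VEC b\ge0$ be real with
$\VEC d\prec^w\VEC p+\VEC b$. By Lemma~\ref{lem:count}, this includes every
purchase vector that allows all loads to be served, however it was chosen.
Since $\Delta(\VEC h,\VEC p+\VEC b)=0$, every $S$ satisfies
$G(S)\le\sum_{t\notin S}b_t$. Hence $\sum_t b_t\ge\Delta(\VEC h,\VEC p)$. By
Lemma~\ref{lem:main}, the zero-laxity strategy serves every load and attains
this bound. Formula \eqref{eq:closed} gives its cost.

\emph{Part (c).} Put $\VEC q=\VEC p+\VEC a$ and $M=D(0)$, and consider the
profile
\[
\VEC x=(q_1,\ldots,q_{t-1},\,p_t+b,\,M,\ldots,M)
\]
of length $T$. Since $d_{T-j+1}+\cdots+d_T=D(T-j)$, condition \eqref{eq:test}
says that
\begin{equation}\label{eq:sets}
\sum_{s\in E}x_s\ge D(T-|E|)\qquad\text{for all }E\subseteq[t].
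\end{equation}
The same inequality holds automatically if $E$ contains a slot after $t$,
because $D(k)\le M$ for all $k\ge0$. Taking $S=[T]\setminus E$, we see that
\eqref{eq:test} is equivalent to $\Delta(\VEC h,\VEC x)=0$.

The profile $\VEC q$ is adequate, so $\Delta(\VEC h,\VEC q)=0$ and
\eqref{eq:sets} holds for $b=a_t$. The constraints \eqref{eq:sets} have integer
data, so their least solution $b\ge0$ is an integer. Let $b$ be an integer
with $0\le b<a_t$, and run the zero-laxity strategy on $\VEC x$, breaking ties
as before. In each slot $s<t$ it has $q_s\ge z_s$ units, buys nothing and
repeats the earlier allocation. In slot $t$ it buys $z_t-p_t-b=a_t-b>0$ units.
By Lemma~\ref{lem:main}, $\Delta(\VEC h,\VEC x)>0$, so \eqref{eq:test} fails.
Thus $a_t$ is the least solution.\hfill$\square$

\end{document}
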